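# A Short Proof that CN = CCCN = CPCN

Claude

*Autonomous unpublished manuscript*

**Résumé :** Ralaivola, Denis et Magnan ont établi que les classes de concepts efficacement PAC-apprenables sont les mêmes, que le bruit de classification soit uniforme (CN), conditionnel aux classes (CCCN) ou constant par morceaux (CPCN). Nous en donnons une preuve courte, qui conserve la classe d'hypothèses et dont le coût reste polynomial en le nombre de morceaux. Elle repose sur le croisement de deux courbes d'erreur et sur le calcul d'un temps d'attente moyen.

**Abstract:** Ralaivola, Denis and Magnan showed that the same concept classes are efficiently PAC-learnable under uniform (CN), class-conditional (CCCN) and constant-partition (CPCN) classification noise. We give a short proof that preserves the hypothesis class and whose cost is polynomial in the number of parts. It rests on the crossing of two error curves and on the computation of a mean waiting time.

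**Keywords:** PAC learnability, classification noise, reductions between noise models.

## 1 Introduction

This note concerns three models of label noise in the probably approximately correct (PAC) framework. Under *uniform classification noise* CN (Angluin & Laird, 1988), all labels are flipped at the same rate. Under *class-conditional classification noise* CCCN, each class has its own rate. Under *constant-partition classification noise* CPCN (Decatur, 1997), each part of a partition of the labelled space has its own rate. Ralaivola, Denis & Magnan (2006) proved that the three models have the same efficiently learnable classes. Theirs is the only proof of the full theorem that we know of, and we simplify both of its halves.

The first half is CN = CCCN. Ralaivola *et al.* compute the added noise that equalizes the two rates, approximate it on a grid, and control the approximation by a coupling. An earlier device of Blum & Mitchell (1998) avoids the grid: from a sample of size $\ell$, form $\ell+1$ relabellings by flipping various numbers of labels. Their learner, however, has a running time that depends on the probability of the rarer class. We keep their relabellings and view them as the thresholdings of one real score. The intermediate value theorem then gives an exact CN sample, with no flipping probability to compute. The final hypothesis is chosen by minimum disagreement, as in (Angluin & Laird, 1988; Ralaivola *et al.*, 2006).

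The second half, CCCN = CPCN, contains the main change. From Ralaivola *et al.* we take two ideas: split the input space into cells on which the noise is class-conditional, and run the learner a last time on a relabelled sample. They train on all cells from one sample. This requires separating heavy cells from light ones, proving that every heavy cell receives enough data, and proving that the final sample avoids every light cell. We reverse the order: we first draw the point to be labelled, and then wait for training data from its cell. A cell of probability $w$ has waiting time proportional to $1/w$ and is requested with probability $w$. Its probability cancels, and all three steps disappear. Training only around a query point is a familiar idea in local learning (Bottou & Vapnik, 1992; Backurs *et al.*, 2020); here it serves to simulate a noise-free oracle.

Section 2 fixes the definitions, Sections 3 and 4 prove the two halves, and Section 5 comments on the assumptions. The only inequalities used without proof are those of Markov and Hoeffding.

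## 2 Preliminaries

### 2.1 The PAC Framework

Let $\mathcal X$ be an input space. A concept class $\mathcal C$ and a representation class $\mathcal H$ are sets of functions from $\mathcal X$ to $\{0,1\}$. For a target $c\in\mathcal C$ and a distribution $D$ on $\mathcal X$, the error of $h$ is $\mathrm{err}_D(h):=P_{x\sim D}(h(x)\neq c(x))$ (Valiant, 1984). As usual, hypotheses can be evaluated in polynomial time. We omit the dependence on the sizes of instances and of $c$, which our reductions leave unchanged.

We use Hoeffding's inequality in the following form (Hoeffding, 1963): the frequency of an event in $n$ independent trials differs from its probability by more than $s$ with probability at most $2e^{-2ns^2}$.

### 2.2 CN, CCCN and CPCN Learnability

**Definition 1 (Noisy oracles)**
*At each call, independently of the other calls, a noisy oracle for $(c,D)$ draws $x\sim D$ and returns $\langle x,y\rangle$, where $y=1-c(x)$ with probability $\eta(x)$ and $y=c(x)$ otherwise. It is*

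1. *a CN oracle if $\eta(x)$ is constant;*
2. *a CCCN oracle if $\eta(x)=\eta^+$ when $c(x)=1$ and $\eta(x)=\eta^-$ when $c(x)=0$;*
3. *a CPCN oracle if $\eta(x)=\eta_{\pi(x,c(x))}$, where $\pi:\mathcal X\times\{0,1\}\to\{1,\dots,k\}$ describes a partition into $k$ parts with rates $\eta_1,\dots,\eta_k$.*

**Definition 2 (Learnability)**
*In each of these models, $\mathcal C$ is efficiently learnable by $\mathcal H$ if some algorithm does the following for every $c\in\mathcal C$, every $D$ and every oracle of the model for $(c,D)$. Given $\varepsilon,\delta\in(0,1]$ and an upper bound $\eta_0<1/2$ on the unknown rates, it outputs $h\in\mathcal H$ such that $\mathrm{err}_D(h)\le\varepsilon$ with probability at least $1-\delta$. Its sample size and running time are polynomial in $1/\varepsilon$, $1/\delta$ and $1/\gamma$, where*
$$\gamma:=1-2\eta_0 .$$
*In the CPCN model, the algorithm knows $k$ and can evaluate $\pi$, and its bounds are also polynomial in $k$.*

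The name of a model also denotes the set of classes that are efficiently learnable in it.

**Remark 1**
The last sentence of Definition 2 is implicit in (Ralaivola *et al.*, 2006), whose learner sorts examples according to the partition and uses a sample that grows with the number of parts. We return to this in Section 5.

The bound $\eta_0$ is the same in every run below. We let a learner $\mathcal A$ draw all its examples at the start. We write $p_{\mathcal A}(\varepsilon,\delta)$ for their number and $\mathcal A(S;\varepsilon,\delta)$ for its output on the sample $S$. A run that exceeds its time bound or fails to produce a hypothesis returns a fixed member of $\mathcal H$. Thus $\mathcal A$ may be run on arbitrarily labelled samples.

## 3 CN=CCCN

**Theorem 1**
CN = CCCN.

A CN oracle is a CCCN oracle with $\eta^+=\eta^-$, so only CN $\subseteq$ CCCN needs proof.

### 3.1 Sketch of the Proof

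We add a uniform random number to each label and threshold the result. As the threshold rises, false positives become rarer and false negatives more frequent. Where the two rates meet, the noise is uniform (Lemma 1). This threshold is unknown, but $\ell$ numbers can be thresholded in at most $\ell+1$ ways, so we try them all (Proposition 1).

### 3.2 Formal Proof

**Lemma 1**
*Let $\langle x,y\rangle$ come from a CCCN oracle for $(c,D)$. Let $z:=y+u$, where $u$ is independent and uniform on $(0,1)$. There is a constant $\theta^*\in[0,2]$ such that $\langle x,\mathbf 1(z>\theta^*)\rangle$ is distributed as the output of a CN oracle for $(c,D)$ of rate at most $\max(\eta^+,\eta^-)$.*

*Proof.* Given $x$, the label $\mathbf 1(z>\theta)$ is wrong with probability
$$
\begin{aligned}
F(\theta)&:=P\big(\mathrm{Bernoulli}(1-\eta^+)+u\le\theta\big)&&\text{if } c(x)=1,\\
G(\theta)&:=P\big(\mathrm{Bernoulli}(\eta^-)+u>\theta\big)&&\text{if } c(x)=0.
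\end{aligned}
$$
Both functions are continuous and monotone on $[0,2]$, with $F$ going from 0 to 1 and $G$ from 1 to 0. They therefore take a common value at some $\theta^*$. This value is at most $F(1)=\eta^+$ if $\theta^*\le1$, and at most $G(1)=\eta^-$ otherwise. □

**Algorithm 1** Sweep

*Input:* $\varepsilon$, $\delta$, a CN learner $\mathcal A$, a CCCN oracle.

1. Draw $\ell:=p_{\mathcal A}(\gamma\varepsilon/2,\delta/2)$ examples $\langle x_i,y_i\rangle$. Set $z_i:=y_i+u_i$, with the $u_i$ independent and uniform on $(0,1)$. Write $S_\theta:=\big(\langle x_i,\mathbf 1(z_i>\theta)\rangle\big)_{1\le i\le\ell}$.
2. For each $\theta\in\{0,z_1,\dots,z_\ell\}$, compute the candidate $\mathcal A(S_\theta;\gamma\varepsilon/2,\delta/2)$, giving $\mathcal A$ the same random bits each time.
3. Draw $n:=\big\lceil 8(\gamma\varepsilon)^{-2}\ln(4(\ell+1)/\delta)\big\rceil$ new examples. Return a candidate that disagrees with the fewest of them.

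Only the relative order of the $u_i$ matters, so a random permutation can stand in for them.

**Proposition 1**
*If $\mathcal C$ is efficiently CN-learnable by $\mathcal H$, then it is efficiently CCCN-learnable by $\mathcal H$.*

*Proof.* Algorithm 1 runs in polynomial time. If $\theta$ is the largest element of $\{0,z_1,\dots,z_\ell\}$ not exceeding $\theta^*$, then $S_\theta=S_{\theta^*}$. Hence $h^*:=\mathcal A(S_{\theta^*};\gamma\varepsilon/2,\delta/2)$ is always a candidate. By Lemma 1, $S_{\theta^*}$ consists of $\ell$ independent CN examples of rate at most $\eta_0$. So $\mathrm{err}_D(h^*)\le\gamma\varepsilon/2$, except with probability at most $\delta/2$.

Let $R(h):=P(h(x)\ne y)$ for a noisy example $\langle x,y\rangle$. Given $x$, this probability is $\eta(x)$ if $h(x)=c(x)$, and is larger by $1-2\eta(x)\in[\gamma,1]$ otherwise. Therefore
$$\gamma\,\mathrm{err}_D(h)\le R(h)-R(c)\le \mathrm{err}_D(h).\tag{1}$$

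The examples of step 3 are independent of the candidates. By Hoeffding's inequality, each candidate $h$ has a disagreement frequency within $\gamma\varepsilon/4$ of $R(h)$, except with total probability at most $2(\ell+1)e^{-n\gamma^2\varepsilon^2/8}\le\delta/2$. Thus, with probability at least $1-\delta$, the output $\hat h$ satisfies, by (1),
$$\gamma\,\mathrm{err}_D(\hat h)\le R(\hat h)-R(c)\le R(h^*)-R(c)+\frac{\gamma\varepsilon}{2}\le\gamma\varepsilon .$$
This proves the proposition and Theorem 1. □

## 4 CPCN=CCCN=CN

We now use a CCCN learner to turn a CPCN oracle into an almost noise-free oracle. Call $(\pi(x,1),\pi(x,0))$ the *type* of $x$. It can be computed without knowing $c$, and it takes at most $k^2$ values. On the points of type $(i,j)$, the noise is class-conditional, with $\eta^+=\eta_i$ and $\eta^-=\eta_j$.

**Algorithm 2** CleanExample

*Input:* $\alpha\in(0,1]$, a CCCN learner $\mathcal B$, a CPCN oracle.

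1. Draw an example and keep only its instance $x$.
2. Draw further examples until $r:=p_{\mathcal B}(\alpha,\alpha)$ of them have the type of $x$. Let $S$ be these $r$ examples.
3. Compute $h:=\mathcal B(S;\alpha,\alpha)$ and return $\langle x,h(x)\rangle$.

**Lemma 2**
*Algorithm 2 returns an instance $x\sim D$ whose label differs from $c(x)$ with probability at most $2\alpha$. Its expected number of oracle calls is at most $1+k^2r$.*

*Proof.* The instance has law $D$ by step 1. Condition on $x$ having a given type, of probability $w>0$, and let $D'$ be $D$ conditioned on that type. Then $x\sim D'$, while $S$ is independent of $x$ and consists of $r$ independent CCCN examples for $(c,D')$ with rates at most $\eta_0$. Under this conditioning,
$$P(h(x)\ne c(x))=E[\mathrm{err}_{D'}(h)]\le\alpha+P(\mathrm{err}_{D'}(h)>\alpha)\le2\alpha,$$
and step 2 makes $r/w$ calls on average. Averaging over the types preserves the bound $2\alpha$, and each type of positive probability contributes $w\cdot r/w=r$ to the expected number of calls in step 2. □

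**Proposition 2**
*If $\mathcal C$ is efficiently CCCN-learnable by $\mathcal H$, then it is efficiently CPCN-learnable by $\mathcal H$.*

*Proof.* Let $\mathcal B$ be a CCCN learner, $m:=p_{\mathcal B}(\varepsilon,\delta/3)$ and $\alpha:=\delta/(6m)$. Build a sample $\tilde S$ by $m$ independent runs of Algorithm 2, and return $\mathcal B(\tilde S;\varepsilon,\delta/3)$. Each of the following events has probability at most $\delta/3$.

- Given the instances of $\tilde S$ with their true labels, and the random bits of its final run, $\mathcal B$ would return a hypothesis of error above $\varepsilon$. The bound holds because a noise-free sample is a CCCN sample with both rates zero.
- Some label of $\tilde S$ is wrong. By Lemma 2, this has probability at most $2\alpha m=\delta/3$.
- More than $T:=3m(1+k^2r)/\delta$ oracle calls are needed. The bound follows from Lemma 2 and Markov's inequality.

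Now stop the procedure, with an arbitrary output in $\mathcal H$, if it is about to exceed $T$ calls. Outside the three events it is not stopped, and its output has error at most $\varepsilon$. It always uses at most $T$ examples and $m+1$ runs of $\mathcal B$. Since $m$, $1/\alpha$ and $r$ are polynomially bounded, it is efficient. □

**Theorem 2**
CN = CCCN = CPCN. *More precisely, if $\mathcal C$ is efficiently learnable by $\mathcal H$ in one of the three models, then it is efficiently learnable by the same $\mathcal H$ in the other two.*

*Proof.* Propositions 1 and 2 lead from CN to CCCN to CPCN. A CN oracle is a CPCN oracle with $k=1$, which closes the cycle. □

## 5 Bounds on the Partition and on the Noise Rates

Nothing in this section is needed for Theorem 2.

In Proposition 2, $k^2$ can be replaced by any known bound on the number of types. Neither $m$ nor $r$ depends on the partition, so the sample size is linear in that bound. The sample size chosen by Ralaivola *et al.* (2006) is at least quadratic in the number of types. On the other hand, they train once per type, whereas we train once per relabelled point.

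Some assumption on the partition appears unavoidable. If it were hidden and the bounds did not depend on $k$, each labelled point of a finite domain could form its own part, and the model would become Massart noise. Halfspaces are efficiently CN-learnable (Blum *et al.*, 1996). They are not efficiently learnable under Massart noise, assuming the subexponential hardness of Learning with Errors (Diakonikolas *et al.*, 2022).

Finally, the bound $\eta_0<1/2$ cannot in general be replaced by a positive lower bound on $1-\eta^+-\eta^-$. Consider the target $c\equiv1$ with $(\eta^+,\eta^-)=(0.6,0)$ and the target $c\equiv0$ with $(\eta^+,\eta^-)=(0,0.4)$. They produce identically distributed examples, and no hypothesis has error below $1/2$ for both.

## 6 Conclusion and Outlook

The equality CN = CCCN = CPCN follows from two observations. A sweep through a class-conditional sample always passes through an exact CN sample. Waiting for $r$ examples of the same type as a random point costs on average $r$ calls per type, however unequal the probabilities of the types may be.

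Like the original reduction, ours composes the polynomial bounds of the given learner with themselves, because the last run needs a sample with no wrong label. We do not know whether a general reduction that preserves $\mathcal H$ can avoid this cost.
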